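\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\mcm}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathsf{F}}
\newcommand{\GG}{\mathsf{G}}
\DeclareMathOperator{\osc}{osc}

\title{The Encoding Complexity of Acyclic Networks Is Quadratic at a Fixed Fraction of the Min-Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an acyclic network with unit-capacity edges has $l\ge2$ source-sink pairs with distinct sinks, each pair with min-cut $n$. How often must the edge-disjoint paths chosen for different pairs merge? For a single source, this number governs how many nodes have to encode. At full rate, the standard upper bound is cubic in $n$ and the standard lower bound is quadratic. We prove that if each pair may give up $\eps n$ of its paths, then $(l/\eps)^Cn^2$ mergings suffice, where $C$ is an absolute constant, and that such paths can be found in polynomial time. For $1/n\le\eps\le1/64$ we construct single-source networks that still need $\Omega(l\eps^{-0.18}n^2)$ mergings. Thus, for fixed $l$ and fixed $0<\eps\le1/64$, the worst-case number of encoding nodes in a scalar multicast code of rate $(1-\eps)n$ is $\Theta(n^2)$.
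\end{abstract}

\section{Introduction and Notations}

Throughout, $G$ is a finite acyclic directed graph, possibly with parallel edges. It has sources $S_1,\dots,S_l$, which may coincide, and distinct sinks $R_1,\dots,R_l$, where $l\ge2$. No edge enters a source or leaves a sink. A \emph{group} from $S_i$ to $R_i$ is a set $\alpha_i$ of pairwise edge-disjoint paths from $S_i$ to $R_i$. Its largest possible size is the min-cut $c_i$, and a group of that size is a group of \emph{Menger's paths}. Groups $\alpha_1,\dots,\alpha_l$ have a \emph{merging} at an edge $e$ if two of their paths reach $e$ from different edges. We write $|G|_\mcm(\alpha_1,\dots,\alpha_l)$ for the number of such edges.

Mergings measure the cost of network coding. In a scalar multicast code, a single source holds some symbols, every edge carries one symbol, and every sink must recover all the source symbols. Their number is the \emph{rate}. An edge that does not leave the source is \emph{encoding} if its symbol is neither constant nor a function of the symbol on one preceding edge. Its starting vertex is then an \emph{encoding node}. The least number of encoding edges at a given rate equals the least number of mergings among groups of that size (see Section~\ref{coding}).

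Let $\mcm_\eps(n;l)$ be the least $N$ such that every $G$ with distinct sources and $c_1=\dots=c_l=n$ has groups of at least $(1-\eps)n$ paths with at most $N$ mergings. Define $\mcm^*_\eps(n;l)$ in the same way for a single source. For $\eps=0$ these are the quantities $\mcm(n,\dots,n)$ and $\mcm^*(n,\dots,n)$ of \cite{han,xsh}.

Earlier bounds on these quantities concern $\eps=0$. Fragouli and Soljanin \cite{fs} showed that $\mcm^*_0(2;l)=l-1$. Langberg, Sprintson and Bruck \cite{lsb} proved that $n^3l^2$ encoding nodes always suffice and that $\Omega(n^2l)$ may be needed. Han \cite{han} proved $\mcm_0(n;l)\le\binom l2n^3$. Xu, Shang and Han \cite{xsh}, whose paper is our starting point, obtained
$$
(n-1)^2\le\mcm^*_0(n;2)\le\lceil n/2\rceil(n^2-4n+5),
$$
together with bounds of the same two orders for $\mcm_0(n;2)$. Cannons and Zeger \cite{cz} studied how capacity can vary with the number of coding nodes allowed.

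We determine the order of growth in $n$ once an arbitrarily small fixed fraction of the min-cut is given up.

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. Let $0<\eps\le1$, and let $\alpha_1,\dots,\alpha_l$ be groups of at most $n$ paths each. Then there are groups $\alpha_1',\dots,\alpha_l'$ such that $|\alpha_i'|\ge|\alpha_i|-\eps n$ for all $i$ and
$$
|G|_\mcm(\alpha_1',\dots,\alpha_l')\le(l/\eps)^C\,n^2 .
$$
They can be found in polynomial time.
\end{thm}

\begin{thm}\label{lower}
If $1/n\le\eps\le1/64$, then
$$
\frac{l\,\eps^{-0.18}}{300}\,n^2\le\mcm^*_\eps(n;l)\le\mcm_\eps(n;l)\le(l/\eps)^C\,n^2 .
$$
\end{thm}

\begin{cor}\label{codes}
Let $G$ have a single source and all min-cuts at least $n$, and let $0<\eps<1$. Over every finite field with more than $l$ elements, $G$ has a linear multicast code of rate $\lceil(1-\eps)n\rceil$ with at most $(l/\eps)^Cn^2$ encoding nodes. If $1/n\le\eps\le1/64$, then for some such $G$ every scalar code of this rate, linear or not, has at least $l\eps^{-0.18}n^2/300$ encoding nodes.
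\end{cor}

So the answer is $\Theta(n^2)$ for fixed $l$ and fixed small $\eps$, and a polynomial dependence on both $l$ and $1/\eps$ is unavoidable. In particular, the case $\eps=1/n$ shows that no bound $O(n^2l)$ holds at full rate, contrary to a claim in \cite{guo}. Our $C$ is very large, so the upper bound improves on $n^3l^2$ only when $l/\eps$ is below a small power of $n$. We do not determine the best exponents of $l$ and $1/\eps$, or the order of growth at $\eps=0$.

The proof of Theorem~\ref{main} has three parts. First, we put a price on dropping a path and reroute two groups until neither can improve. This yields a colored graph with two potentials of small range (Section~\ref{webs}). Next comes the main step: such a graph is at most quadratic in its boundary, up to a power of the average increment of the potentials (Section~\ref{ineq}). Finally, we use this to halve the number of mergings repeatedly, first for two groups and then for $l$ groups (Section~\ref{bounds}).

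Some ingredients are borrowed. The three families of paths in Section~\ref{webs} already underlie the cubic bounds of \cite{lsb,han,xsh}. Our tilings use the stopping rule of Calder\'on and Zygmund \cite{calz}. Lemma~\ref{packing} is in the spirit of Alberti's inequality for two transversal vector fields in the plane; see De Philippis and Pigati \cite{dp}. No result from these papers is assumed.

The \emph{union} of some groups is the directed graph whose nodes are the edges of $G$ that they use, with an arc $e\to e'$ whenever $e'$ immediately follows $e$ on one of their paths. The mergings are the nodes of in-degree at least $2$. A group \emph{lies in} the union if its paths are paths of the union. Since the sinks are distinct, a group from $S_i$ to $R_i$ lying in the union of $\alpha_1,\dots,\alpha_l$ has at most $|\alpha_i|$ paths. For two groups $\phi,\psi$, we abbreviate the number of mergings to $m(\phi,\psi)$. We write $\osc$ for supremum minus infimum, and $t^+=\max(t,0)$.

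\section{Related Colored Graphs}\label{webs}

\subsection{Webs}

A \emph{web} $H$ is a finite bipartite graph with black and white vertices, a proper edge coloring by $1,2,3$, and integer functions $x_1,x_2,x_3$ on the vertices. We require that every edge of color $i$, with black end $b$ and white end $w$, satisfies
\begin{equation}\label{web}
x_i(w)=x_i(b),\qquad x_j(w)>x_j(b)\quad\text{for }j\ne i .
\end{equation}
Any set of vertices induces a web. Let $|H|$ be the number of vertices, let $d_i(H)$ be the number of vertices with no edge of color $i$, and put $d=d_1+d_2+d_3$. Let $L_{ij}(H)$ be the sum of $x_i(w)-x_i(b)$ over the edges of color $j$. The four numbers
$$
L_{12},\quad L_{13},\quad L_{21},\quad L_{23}
$$
are the \emph{lengths} of $H$. The increments of $x_3$ play no part in them.

An \emph{$ij$-strand} is a component of the spanning subgraph formed by colors $i$ and $j$. Traverse it so that color $j$ goes from black to white and color $i$ from white to black. Then $x_i$ is unchanged on color $i$ and increases on color $j$. Hence every strand is a path, possibly a single vertex, and there are $(d_i+d_j)/2$ of them.

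\begin{exmp}\label{examples}
(a) The web $T_q$ has as black vertices the triples of nonnegative integers with sum $q-1$, and as white vertices those with sum $q-2$. Join $w$ by color $i$ to the triple obtained by adding $1$ to $w_i$. Put $x_i(b)=b_i$ and $x_i(w)=w_i+1$. Then $|T_q|=q^2$ and $d(T_q)=3q$.

(b) The web $H_0$ is read off from the graph $\mathcal E(3,3)$ of \cite{xsh}. It has black vertices $1,\dots,7$ and four white vertices, whose neighbors in colors $1,2,3$ are
$$
(1,2,4),\quad(4,3,5),\quad(2,5,6),\quad(6,4,7).
$$
On the black vertices put
$$
x_1=(4,3,0,1,0,2,0),\quad x_2=(0,2,4,1,3,0,0),\quad x_3=(0,0,0,1,2,3,4).
$$
A white vertex takes $x_i$ from its neighbor in color $i$.
\end{exmp}

\subsection{The web of two groups}

Let $\lambda$ be a positive integer. We call $\phi$ \emph{$\lambda$-stable against $\psi$} if
$$
m(\phi',\psi)+\lambda(|\phi|-|\phi'|)\ge m(\phi,\psi)
$$
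for every group $\phi'$ that has the source and sink of $\phi$ and lies in the union of $\phi$ and $\psi$. This is a quantitative form of the non-reroutability used in \cite{han,xsh}.

\begin{lem}\label{stable}
Let $\phi,\psi$ have at most $n$ paths each, and let each be $\lambda$-stable against the other. Then there is a web $H$ with $|H|=2m(\phi,\psi)$ and $d(H)\le4n$ whose lengths are all at most $2n\lambda$.
\end{lem}

\begin{proof}
Each merging begins a maximal common subpath $\gamma$ of a $\phi$-path and a $\psi$-path. Represent its start by a white vertex $h(\gamma)$ and its end by a black vertex $t(\gamma)$, and join them by color $3$. Join $t(\gamma)$ to $h(\gamma')$ by color $1$ if $\gamma'$ is the next such subpath on the $\phi$-path, and by color $2$ if it is the next on the $\psi$-path. Then $d_1,d_2\le2n$ and $d_3=0$. (The $12$-strands are the AA-sequences of \cite{xsh}.) Order the mergings topologically, and let $x_3$ be the position in this order.

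To define $x_1$, orient color $1$ from white to black, and colors $2,3$ from black to white. A directed path then moves against $\phi$, or along segments used only by $\psi$. It is therefore a residual path of the flow $\phi$ in the union, where each node has capacity one. If we reroute $\phi$ along a residual path or cycle through $h(\gamma)$, the $\phi$-arc entering $\gamma$ is cancelled and this merging disappears. No new merging can appear inside the union.

A directed cycle would thus reduce $m$ without losing a path, so the orientation is acyclic. Now take a directed path with $k$ white vertices. Moving against $\phi$ at both ends extends it to a residual path from the sink to the source, and this path is simple by acyclicity. Rerouting along it loses one path and at least $k$ mergings. Stability gives $k\le\lambda$.

Let $x_1(v)\in[0,\lambda]$ be the largest number of white vertices on a directed path ending at $v$. A black vertex can be entered only by color $1$, so $x_1$ satisfies (\ref{web}). Define $x_2$ symmetrically. For $i\in\{1,2\}$ and $j\ne i$, the function $x_i$ is monotone on each of the at most $2n$ $ij$-strands. Hence $L_{ij}\le2n\lambda$.
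\end{proof}

\section{An Inequality for Webs}\label{ineq}

For a nonempty web put
$$
\Gamma(H)=\prod_L\frac{4L(H)}{|H|},
$$
where $L$ runs over the four lengths. If $|H|\ge2d(H)$, each color has at least $|H|/4$ edges, so each factor is at least $1$.

\begin{thm}\label{webineq}
There are absolute constants $A,C_0\ge2$ such that every nonempty web with $|H|\ge2d(H)$ satisfies
$$
|H|\le C_0\,d(H)^2\,\Gamma(H)^A .
$$
\end{thm}

We shall show that every web can be cut into parts over which the lengths are unevenly spread, while the sum of the squared boundaries grows only by a constant factor. One part then has a smaller $\Gamma$, and induction applies. Throughout this section,
$$
c=2^{-15},\qquad\delta=c^2/2000,\qquad\xi=\delta/2000 .
$$

\subsection{Two lemmas in the plane}\label{plane}

All rectangles are closed, axis-parallel and nondegenerate. Let $f,g$ be bounded functions on a rectangle $\Omega$, with $f$ nondecreasing in $y$ and $g$ nondecreasing in $x$. Consider finitely many rectangles $Q=I\times J\subseteq\Omega$ with disjoint interiors. We call them \emph{tiles}, and each has a \emph{size} $\sigma_Q>0$.

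For $x\in I$, let $\FF_Q(x)$ be the interval between the values of $f(x,\cdot)$ at the two ends of $J$. For $y\in J$, let $\GG_Q(y)$ be the interval between the values of $g(\cdot,y)$ at the two ends of $I$. We assume that
\begin{equation}\label{size}
|\FF_Q(x)|\le4\sigma_Q,\qquad|\GG_Q(y)|\le4\sigma_Q .
\end{equation}
Call $x\in I$ \emph{steady} for $Q$ if
$$
|g(p')-g(p)|\le\delta\bigl(\sigma_Q+|f(p')-f(p)|\bigr)
$$
for all $p\in Q$ and $p'\in\Omega$ on the vertical line at $x$. Steadiness of $y\in J$ is defined on the horizontal line at $y$, with $f$ and $g$ exchanged. The tile is \emph{good} if it has a steady $x$ and a steady $y$ with $|\FF_Q(x)|,|\GG_Q(y)|\ge c\sigma_Q$.

\begin{lem}\label{packing}
If $\osc f,\osc g\le\omega$, then $\sum_{Q\ \mathrm{good}}\sigma_Q^2\le45\omega^2/c^2$.
\end{lem}

\begin{proof}
For each good tile fix a point $p_Q=(x_Q,y_Q)$ witnessing goodness, and write $\FF_Q,\GG_Q$ for its two intervals. The product of their middle thirds has area at least $c^2\sigma_Q^2/9$. All these products lie in one square of side $\omega$. It suffices to show that no point $(f_0,g_0)$ belongs to six of them.

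Suppose it does. Let $\sigma$ be the largest size among these six tiles, and put $\tau=18\delta\sigma$. For two of them, $Q$ and $Q'$, each of $f,g$ differs by at most $8\sigma$ between $p_Q$ and $p_{Q'}$. At the corner $p=(x_{Q'},y_Q)$, put $s=|f(p)-f(p_Q)|$ and $s'=|g(p)-g(p_{Q'})|$. Steadiness gives $s\le\delta(9\sigma+s')$ and $s'\le\delta(9\sigma+s)$, so $s,s'\le\tau$. The same holds at the opposite corner. If a vertical line separates the tiles, with $Q$ on the left, the monotonicity of $g$ now gives
\begin{equation}\label{separate}
\max\GG_Q\le g(p_{Q'})+\tau,\qquad g(p_Q)\le\min\GG_{Q'}+\tau .
\end{equation}
Otherwise a horizontal line separates them, and the analogous inequalities hold for $f$ and $\FF$.

Compare the largest tile with any other tile $Q'$. We find that $f(p_{Q'})$ differs from $f_0$, or $g(p_{Q'})$ from $g_0$, by at least $c\sigma/3-\tau\ge c\sigma/6$. By (\ref{size}), all six sizes are therefore at least $c\sigma/24$.

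Every two-coloring of the edges of $K_6$ has a monochromatic triangle. By symmetry, we may thus assume that three tiles $Q_1,Q_2,Q_3$, listed from left to right, are pairwise separated by vertical lines. Then (\ref{separate}) gives
$$
g_0+\frac{c^2\sigma}{72}\le\max\GG_{Q_1}\le\min\GG_{Q_3}+2\tau\le g_0-\frac{c^2\sigma}{72}+2\tau .
$$
This contradicts $\tau<c^2\sigma/72$.
\end{proof}

Suppose that the vertical line at $x$ contains no side of a tile. The tiles cut its intersection with $\Omega$ into closed segments, some inside tiles and some outside. Let $o(x)$ be the sum of the oscillations of $g$ on all these segments.

\begin{lem}\label{steady}
The sum of $|\FF_Q(x)|$ over the tiles that meet this line and for which $x$ is not steady is at most $24\,o(x)/\delta$.
\end{lem}

\begin{proof}
Suppress $x$, and put $\rho=\delta/8$. Let the segments be $[y_{k-1},y_k]$, $k\ge1$. Let $\tau_k$ be the increase of $f$ and $o_k$ the oscillation of $g$ on the $k$-th segment. Define
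$$
\lambda_k=\sup_{y\le y_k}\Bigl(|g(y)-g(y_k)|-\rho\bigl(f(y_k)-f(y)\bigr)\Bigr)\ge0 .
$$
Then $\lambda_0=0$ and $\lambda_k\le(\lambda_{k-1}-\rho\tau_k)^++o_k$. Summing gives $\sum_k\min(\lambda_{k-1},\rho\tau_k)\le o(x)$. So the indices with $\lambda_{k-1}>\rho\tau_k$ have $\sum\tau_k\le o(x)/\rho$. The same bound holds for the corresponding indices when the line is traversed downwards, and for the indices with $o_k>\rho\tau_k$.

For any other $k$, any $y\in[y_{k-1},y_k]$ and any $y'$, we have
$$
|g(y')-g(y)|\le2\rho\tau_k+\rho|f(y')-f(y)| .
$$
If the segment lies in a tile, this implies steadiness by (\ref{size}).
\end{proof}

\subsection{Uneven partitions}

Let $H$ have positive lengths. For $i\in\{1,2\}$, write $\{i,j,k\}=\{1,2,3\}$. For a set $P$ of vertices put
$$
\|P\|_{H,i}=d_i(P)+\min\Bigl(1,\frac{L_{ik}(H)}{L_{ij}(H)}\Bigr)d_j(P)+\min\Bigl(1,\frac{L_{ij}(H)}{L_{ik}(H)}\Bigr)d_k(P),
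$$
and let $\nu(H)=\min_i\|H\|_{H,i}\le d(H)$. A partition $\mathcal P$ of the vertices is \emph{$\eta$-even} if each of the four lengths satisfies
$$
\sum_{P\in\mathcal P}\left|\frac{L(P)}{L(H)}-\frac{|P|}{|H|}\right|\le\eta .
$$

\begin{lem}\label{uneven}
There are absolute constants $\Lambda\ge1$ and $0<\eta\le1$ such that the following holds. Every web $H$ with positive lengths has an index $i\in\{1,2\}$ and a partition $\mathcal P$ that is not $\eta$-even and satisfies
$$
\sum_{P\in\mathcal P}\|P\|_{H,i}^2\le\Lambda\,\nu(H)^2 .
$$
\end{lem}

\begin{proof}
Call $i$ \emph{skew} if the smaller of $L_{ij},L_{ik}$ is at most $1-\xi$ times the larger. If an index attaining $\nu(H)$ is skew, select it. Otherwise $d(H)\le2\nu(H)$, and we select a skew index if there is one. This leaves two cases.

\underline{Case 1:} a skew index $i$ is selected. We shall use only the two lengths $L_{ij},L_{ik}$. After permuting the colors and the functions, we may assume that $i=1$ and $\beta:=L_{13}/L_{12}\le1-\xi$. Put $\|P\|=d_1(P)+\beta d_2(P)+d_3(P)$.

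\underline{Case 2:} neither index is skew. Put $\|P\|=d(P)$.

In both cases $u:=\|H\|\le2\nu(H)$. The \emph{weight} of an edge is the coefficient of its color in $\|\cdot\|$. Put $W=L_{13}$ and $\ell_0=W/u$. We shall choose large integers $M,r$, then a small $\eta$, and then $\Lambda$. Constants in $O(\cdot)$ are independent of these four. Suppose, for a contradiction, that every partition with $\sum\|P\|^2\le\Lambda u^2/4$ is $\eta$-even.

\medskip\noindent\underline{Step 1: drawing and blocks.}
Place each vertex $v$ at a point $(x_1(v),y(v))$, and draw the edges as straight segments. In Case 1, $y(v)$ is a small generic perturbation of $2x_3(v)+1$ for black $v$, and of $2x_3(v)$ for white $v$. In Case 2, $y(v)=x_2(v)W/L_{23}$.

Cut the drawing by a randomly translated grid of spacing $\ell_0$, using vertical strips in Case 1 and squares in Case 2. This divides $H$ into induced webs $B$, called \emph{blocks}. The expected weight of the cut edges is at most $2W/\ell_0$ in Case 1 and at most $6W/\ell_0$ in Case 2. So for a set of translations of positive measure,
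\begin{equation}\label{blocks}
\sum_B\|B\|\le13u .
\end{equation}
Let $\Omega_B$ be the square of $B$, or its strip truncated above and below the drawing. In $\Omega_B$ we keep only the edges of $B$.

All cuts will be in general position: no cutting line contains a vertex, no corner lies on an edge, and in Case 1 no two edges meet a vertical cutting line at the same point. This excludes only a null set of translations, and finitely many positions for each freely chosen cut.

Let $\mu_j$ be the measure that assigns to each part of a kept edge of color $j$ the length of its horizontal projection. Let $\sigma_B$ be the least power of $2$ exceeding $\|B\|/\xi$.

\medskip\noindent\underline{Step 2: tiles.}
In each $\Omega_B$ we construct $f,g$ and tiles as in Section~\ref{plane}, with the following further properties. Here $\ell_Q$ is the width of $Q$.
\begin{enumerate}[(a)]
\item $\osc f,\osc g=O(\sigma_B)$, and $\sigma_Q=M\sigma_B\ell_Q/\ell_0$.
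\item The tiles cover all the vertices. The edges crossing the boundary of any rectangle in general position inside $Q$ have total weight $O(\sigma_Q)$.
\item $\int_I(g(x,y')-g(x,y))\,dx=\zeta(I\times(y,y'])$ for all intervals $I$ and $y<y'$. Here $\zeta=(\mu_3-\beta\mu_2)/\xi$ in Case 1, and $\zeta=\mu_2-\mu_3$ in Case 2.
\item $\int|\FF_Q(x)|\,dx\ge\theta\mu_3(Q)$, where $\theta=\delta/2$ in Case 1 and $\theta=1$ in Case 2.
\item Over all blocks, $\sum_Q\sigma_Q\ell_Q=O(W)$. In Case 2 this sum is at most $W/(4c)$.
\end{enumerate}

\emph{Construction in Case 1.} The edges of colors $1,2$ rise from black to white, and those of color $3$ rise from white to black. Hence each $13$-strand and $23$-strand of $B$ is strictly monotone in $y$. Prolong it by vertical rays downwards and upwards. For $j=1,2$, let $n_j(p)$ be the number of prolonged $j3$-strands that meet the open ray going left from $p$. Then $n_1+\beta n_2\le\|B\|$.

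As $p$ moves upwards, crossing an edge of color $3$ raises both $n_1$ and $n_2$ by $1$, and crossing an edge of color $2$ lowers $n_2$ by $1$. Put
$$
g=\frac{(1-\beta)n_1+\beta n_2}{\xi},\qquad z=(1+\beta)n_1-\beta n_2,\qquad f=\frac\delta2z+\chi(y),
$$
where $\chi$ is linear and increases by $2\sigma_B$ from the bottom to the top of $\Omega_B$. On a vertical line, $z$ increases by the weight of each edge crossed. This gives (c), (d) and the monotonicity of $f$. Along a horizontal segment traversed to the right,
\begin{equation}\label{horizontal}
\Delta g\ge\Delta n_1+\beta\Delta n_2\ge0,\qquad|\Delta f|\le\delta\,\Delta g .
\end{equation}

We produce \emph{cells} recursively, so that $f$ increases by an amount in $[\sigma,3\sigma]$ along the left side of a cell of size $\sigma$. Start with $M$ equal columns of $\Omega_B$, each of size $\sigma_B$. A cell becomes a tile if $g$ increases by at least $\sigma$ along one of its horizontal segments. No initial cell does.

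If a cell is not a tile and $\sigma=1$, discard it. If it is not a tile and $\sigma\ge2$, bisect it by a vertical line. By (\ref{horizontal}), $f$ increases by at least $\sigma-2\delta\sigma\ge\sigma/2$ along the left side of each half, and its jumps there are less than $1$. So each half can be cut by horizontal lines into cells of size $\sigma/2$.

Property (a) is clear. A cell of size $1$ that contains a vertex is a tile, because a $13$-strand passes through that vertex. So the tiles cover the vertices. The parent of a tile is not a tile, so $|\GG_Q(y)|<2\sigma_Q$. By (\ref{horizontal}),
\begin{equation}\label{tall}
\sigma_Q/2\le|\FF_Q(x)|\le4\sigma_Q .
\end{equation}
The edges crossing a horizontal segment have weight at most $\Delta g$. Those crossing a vertical segment have weight $\Delta z\le2\Delta f/\delta$. This proves (\ref{size}) and (b). Finally, $f$ increases by at most $3\sigma_B$ on a whole vertical line. So (\ref{tall}) gives $\sum\sigma_Q\ell_Q\le6\sigma_B\ell_0$ within $B$, and (\ref{blocks}) gives (e).

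\emph{Construction in Case 2.} Orient color $3$ from black to white, and colors $1,2$ from white to black. Then $x$ is nondecreasing along each $13$-strand. Prolong it by horizontal rays, so that it runs from $x=-\infty$ to $x=+\infty$. Likewise prolong each $23$-strand by vertical rays, so that it runs from $y=-\infty$ to $y=+\infty$. Let $f(p)$ count the prolonged $13$-strands meeting the open ray going down from $p$. Let $g(p)$ count the prolonged $23$-strands meeting the open ray going left from $p$.

As $p$ moves upwards, crossing an edge of color $3$ raises $f$ by $1$ and lowers $g$ by $1$. Crossing an edge of color $2$ raises $g$ by $1$, and crossing a horizontal ray raises $f$ by $1$. This gives (c) and (d).

Start with $M^2$ equal squares of size $\sigma_B$. A square of size $\sigma$ becomes a tile if $f$ or $g$ has oscillation at least $\sigma$ on it. Otherwise it is discarded if $\sigma=1$, and cut into four squares of size $\sigma/2$ if $\sigma\ge2$. As before, (a) holds, no initial square is a tile, and the tiles cover the vertices. Both oscillations on a tile $Q$ are less than $2\sigma_Q$. So a vertical segment in $Q$ crosses fewer than $2\sigma_Q$ edges of color $3$ and fewer than $4\sigma_Q$ of color $2$. Horizontal segments are symmetric. This proves (\ref{size}) and (b).

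For (e), write $kQ$ for the concentric $k$-fold enlargement of $Q$. At least $\sigma_Q$ prolonged strands meet $Q$, and each has length at least $\ell_Q$ inside $3Q$. Within a block, choose tiles greedily from largest to smallest so that the squares $3Q$ are disjoint. The squares $9Q$ of the chosen tiles cover all the tiles. By (a), $\sigma_Q\ell_Q$ is proportional to area. Hence $\sum\sigma_Q\ell_Q$ is at most $81$ times the total length of the prolonged strands in $3\Omega_B$. Over all blocks, the rays contribute at most $3\ell_0\sum\|B\|\le39W$ to this length, and the edges at most $12W$. Since $81\cdot51<1/(4c)$, property (e) follows.

\medskip\noindent\underline{Step 3: most lines are steady.}
Fix a tile $Q=I\times J$. Divide $I$ into equal intervals $I_1,\dots,I_r$, and let $E_k(y)$ be the mean of $g(\cdot,y)$ on $I_k$. By (c), $E_k$ is right-continuous, and there is an interval $J_k\subseteq J$ in general position such that
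$$
\osc_JE_k\le\frac{2r}{\ell_Q}\,|\zeta(I_k\times J_k)| .
$$
Cut $I_k\times J$ at the ends of $J_k$. This divides $Q$ into at most $3r$ rectangles. Let $\mathcal P$ be the family of these rectangles, over all tiles and blocks. We identify each with the set of vertices that it contains.

By (a), (e) and (\ref{blocks}), $\sum\sigma_Q^2=O(Mu^2)$. So (b) gives
$$
\sum_{P\in\mathcal P}\|P\|^2\le2\Bigl(\sum_B\|B\|\Bigr)^2+O\Bigl(r\sum_Q\sigma_Q^2\Bigr)=O(rMu^2).
$$
We take $\Lambda$ large enough that this forces $\mathcal P$ to be $\eta$-even. Let $Z$ be the region outside all tiles. For $j=2,3$, convexity gives $\mu_j(P)\ge L_{1j}(P)$, and evenness gives $\sum_PL_{1j}(P)\ge(1-\eta)L_{1j}$. Therefore
\begin{equation}\label{even}
\sum_P\left|\frac{\mu_j(P)}{L_{1j}}-\frac{|P|}{|H|}\right|+\frac{\mu_j(Z)}{L_{1j}}\le2\eta .
\end{equation}
Let $\bar\zeta$ be $\zeta$ with its minus sign replaced by a plus sign. We have $\beta L_{12}=W$ in Case 1, and $|L_{12}-W|\le2\xi W$ in Case 2. So (\ref{even}) implies
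\begin{equation}\label{zeta}
\sum_P|\zeta(P)|+\bar\zeta(Z)\le
\begin{cases}4\eta W/\xi&\text{in Case 1},\\(4\eta+2\xi)W&\text{in Case 2}.\end{cases}
\end{equation}

Return to one tile, and fix $y_0\in J$. If $x\in I_k$ with $1<k<r$, then $E_{k-1}\le g(x,\cdot)\le E_{k+1}$. Hence
$$
\osc_Jg(x,\cdot)\le E_{k+1}(y_0)-E_{k-1}(y_0)+\osc_JE_{k+1}+\osc_JE_{k-1}.
$$
For $k=1$ and $k=r$, the oscillation is at most $8\sigma_Q+\osc_JE_k$. The differences telescope, so
$$
\int_I\osc_Jg(x,\cdot)\,dx\le\frac{24\sigma_Q\ell_Q}{r}+4\sum_k|\zeta(I_k\times J_k)| .
$$
The segments outside the tiles contribute at most $\bar\zeta(Z)$ to $\sum_B\int o(x)\,dx$. Lemma~\ref{steady} now gives
\begin{equation}\label{unsteady}
\sum_Q\int_{x\text{ not steady}}|\FF_Q(x)|\,dx\le\frac{24}{\delta}\Bigl(O(W/r)+4\sum_P|\zeta(P)|+\bar\zeta(Z)\Bigr).
\end{equation}
The term $2\xi W$ in (\ref{zeta}) contributes at most $192\xi W/\delta<W/10$ here, and it occurs only when $\theta=1$. Thus, for large $r$ and small $\eta\le1/8$, the right side of (\ref{unsteady}) is at most $\theta W/8$.

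Let $\Phi(Q)$ be the integral of $|\FF_Q(x)|$ over the steady $x$, and let $|Q|$ be the number of vertices in $Q$. By evenness, $\sum_Q(W|Q|/|H|-\mu_3(Q))^+\le\eta W$. Together with (d), this gives
\begin{equation}\label{flux}
\sum_Q\Bigl(\theta W\frac{|Q|}{|H|}-\Phi(Q)\Bigr)^+\le\frac{\theta W}4 .
\end{equation}

\medskip\noindent\underline{Step 4: too many tiles are good.}
In Case 1, every $y$ is steady by (\ref{horizontal}), and every tile has a $y$ with $|\GG_Q(y)|\ge\sigma_Q$. By (\ref{tall}), every tile with $\Phi(Q)>0$ is good. By (\ref{flux}), $\sum\Phi(Q)\ge3\theta W/4$.

In Case 2, the construction is symmetric in the two axes. Repeating Step 3 with rows in place of columns gives (\ref{flux}) for $\Psi(Q)$, the integral of $|\GG_Q(y)|$ over the steady $y$. Hence $\sum\min(\Phi(Q),\Psi(Q))\ge W/2$. By (e), the tiles where this minimum is less than $c\sigma_Q\ell_Q$ contribute at most $W/4$. All other tiles are good.

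Since $\Phi(Q)\le4\sigma_Q\ell_Q$, in both cases
$$
\sum_{Q\ \mathrm{good}}\sigma_Q\ell_Q\ge\theta W/16 .
$$
On the other hand, Lemma~\ref{packing} and (a) bound the contribution of the block $B$ by $O(\sigma_B\ell_0/M)$. By (\ref{blocks}), the total is $O(W/M)$. For large $M$ this is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{webineq}}

Put $\kappa=(\eta/12)^2$, $b=12/\kappa$ and $C_0=\lceil6\Lambda/\kappa\rceil$. Choose an integer $A\ge2$ with $C_0b^8(1-\kappa)^{A-2}\le2$. We prove the stronger bound $|H|\le C_0\nu(H)^2\Gamma(H)^A$.

Let $H$ be a counterexample with the fewest vertices, and write $\Gamma=\Gamma(H)$. Take $\mathcal P$ and $\|\cdot\|=\|\cdot\|_{H,i}$ from Lemma~\ref{uneven}. Choose a part $P$ with probability $|P|/|H|$, and put
$$
w_L=\frac{L(P)/|P|}{L(H)/|H|},\qquad\pi=\prod_Lw_L .
$$
Then $\mathbb Ew_L\le1$ for each length $L$, and $\mathbb E|w_L-1|>\eta$ for at least one.

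We claim that $\pi\le1-\kappa$ with probability at least $\kappa$. Suppose instead that the event $E=\{\pi>1-\kappa\}$ has probability more than $1-\kappa$. Since $(\sqrt w-1)^2\le w-1-\ln w$ for $w>0$,
$$
\mathbb E\Bigl[1_E\sum_L(\sqrt{w_L}-1)^2\Bigr]\le4-4\Pr(E)+2\kappa\le6\kappa .
$$
Also $(1-w)^+\le2|\sqrt w-1|$. So for every $L$,
$$
\mathbb E|w_L-1|\le2\,\mathbb E(1-w_L)^+\le2\bigl(\kappa+2\sqrt{6\kappa}\bigr)\le\eta ,
$$
a contradiction.

By the claim and two applications of Markov's inequality, some part $P$ satisfies
$$
\pi\le1-\kappa,\qquad\sum_Lw_L\le b,\qquad\frac{\|P\|^2}{|P|}\le\frac{3\Lambda\nu(H)^2}{\kappa|H|}.
$$
Since $H$ is a counterexample, the last inequality gives
\begin{equation}\label{large}
|P|>2\,\Gamma^A\|P\|^2 .
\end{equation}
Every coefficient in $\|\cdot\|$ is at least $1/\Gamma$, so $|P|>2d(P)^2\ge2d(P)$. In particular $P$ has positive lengths. Also $P\ne H$, because $\pi<1$. So the stronger bound holds for $P$.

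Now $\Gamma(P)=\pi\Gamma$ and $\pi/b^3\le w_L\le b$. Passing from $H$ to $P$ changes each ratio of two lengths by a factor of at most $b^4/\pi$, so $\nu(P)\le b^4\|P\|/\pi$. Hence
$$
|P|\le C_0b^8\pi^{A-2}\,\Gamma^A\|P\|^2\le2\,\Gamma^A\|P\|^2 ,
$$
which contradicts (\ref{large}).\qed

\section{Bounds}\label{bounds}

\subsection{An upper bound for two groups}

Put $a=1/(4A)$.

\begin{thm}\label{two}
There is an absolute constant $C_1$ with the following property. Let $\phi,\psi$ be groups of at most $n$ paths each, and let $K\ge1$. Then they can be replaced by groups that lie in their union and have at most $Kn^2$ mergings, with each group losing at most $C_1nK^{-a}$ paths.
\end{thm}

\begin{proof}
Let $K_0=16C_0$. If $K\le K_0$, take empty groups, which is allowed when $C_1\ge K_0$. Otherwise, suppose that the current groups have $m_0=K'n^2$ mergings, where $K'>K$. Put
$$
\lambda=\Bigl\lfloor\frac{m_0}{8n}(K'/K_0)^a\Bigr\rfloor\ge\frac{m_0}{16n}(K'/K_0)^a .
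$$
While one group is not $\lambda$-stable against the other, replace it by a group that witnesses this. Each replacement lowers the number of mergings plus $\lambda$ times the number of lost paths. So the process stops within $m_0$ steps, and at most $m_0/\lambda\le16n(K_0/K')^a$ paths are lost.

We claim that at most $m_0/2$ mergings remain. Otherwise the web of Lemma~\ref{stable} has $|H|>m_0\ge2d(H)$ and
$$
\Gamma(H)\le(8n\lambda/m_0)^4\le(K'/K_0)^{1/A}.
$$
Theorem~\ref{webineq} then gives $|H|\le16C_0n^2K'/K_0=m_0$, a contradiction.

Repeat this until at most $Kn^2$ mergings remain. The successive values of $K'$ exceed $K$ and at least halve each time. So the total loss is at most $16n(K_0/K)^a/(1-2^{-a})$.
\end{proof}

\subsection{An upper bound for $l$ groups}

Rerouting one pair of groups may create mergings between other pairs, so Theorem~\ref{two} cannot simply be applied to each pair in turn. Instead we insert the groups one at a time. Each new group is chosen so that it gains little by following the earlier ones. Theorem~\ref{two} then implies that the earlier ones can all follow it.

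\begin{lem}\label{halve}
Let $\alpha_1,\dots,\alpha_l$ be groups of at most $n$ paths each, with $N=2l^2Kn^2$ mergings, where $K\ge1$. Then they can be replaced by groups with at most $N/2$ mergings, with each group losing at most $3l^2C_1nK^{-a}$ paths.
\end{lem}

\begin{proof}
Let $s=\lfloor C_1nK^{-a}\rfloor$. All groups below lie in the union of the $\alpha_i$. Start with $\phi_1=\alpha_1$. Suppose that we have $\phi_1,\dots,\phi_{i-1}$, and let $U$ be their union.

An \emph{entry} of a group is a node of $U$ that the group enters by an arc outside $U$. Such a node is not the first edge of any path, so it also has an incoming arc in $U$. Thus every entry is one of the $N$ original mergings.

Let $e_k$ be the least number of entries of a group from $S_i$ to $R_i$ with at least $|\alpha_i|-ks$ paths. Since $N\ge e_0\ge e_1\ge\dots\ge0$, some $k<2l^2$ satisfies
$$
e_k-e_{k+1}\le Kn^2 .
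$$
Let $\phi_i$ attain $e_k$.

For each $j<i$, apply Theorem~\ref{two} to $\phi_i,\phi_j$, and call the results $\phi_i^{(j)},\phi_j'$. Every arc of $\phi_i^{(j)}$ outside $U$ is an arc of $\phi_i$, so every entry of $\phi_i^{(j)}$ is an entry of $\phi_i$. Moreover $\phi_i^{(j)}$ has at least $e_{k+1}$ entries. So at most $Kn^2$ entries of $\phi_i$ are not entries of $\phi_i^{(j)}$. If $\phi_j'$ enters any other entry of $\phi_i$ by an arc of $U$, it merges there with $\phi_i^{(j)}$. Therefore $\phi_j'$ enters at most $2Kn^2$ entries of $\phi_i$ by arcs of $U$.

Replace every $\phi_j$ with $j<i$ by $\phi_j'$, and keep $\phi_i$. The only arcs outside $U$ that are now used belong to $\phi_i$. A merging of the new system is therefore either a merging of $U$, or an entry of $\phi_i$ that some $\phi_j'$ enters by an arc of $U$. So this step adds at most $2(i-1)Kn^2$ mergings.

At the end there are at most $l(l-1)Kn^2<N/2$ mergings. Each group has lost at most $(2l^2+l)s\le3l^2s$ paths.
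\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put
$$
K^*=\Bigl(\frac{3l^2C_1}{(1-2^{-a})\eps}\Bigr)^{1/a}.
$$
Apply Lemma~\ref{halve} as long as there are more than $2l^2K^*n^2$ mergings. The losses of each group sum to at most $3l^2C_1n(K^*)^{-a}/(1-2^{-a})=\eps n$. Since $l/\eps\ge2$, we have $2l^2K^*\le(l/\eps)^C$ for an absolute constant $C$.

Testing $\lambda$-stability and computing $e_k$ are minimum-cost flow problems in a union, with unit node capacities and cost $0$ or $1$ on each arc. The halving loops have logarithmically many rounds, and each round solves polynomially many such problems. So the procedure runs in polynomial time.
\end{proof}

\subsection{A lower bound}

An \emph{$n$-triangle} is a web in which every white vertex has degree $3$ and there are $n$ more black vertices than white ones. Thus exactly $n$ black vertices lack each color. It has \emph{height} at most $X$ if all $x_i$ take values in $[0,X]$. In Example~\ref{examples}, $T_q$ is a $q$-triangle of height at most $q-1$, and $H_0$ is a $3$-triangle with $11$ vertices.

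An $n$-triangle $H$ defines a network $G(H)$. Direct color $3$ from white to black, and colors $1,2$ from black to white. Add an edge from $S$ to each black vertex lacking color $3$. For $i=1,2$, add an edge to $R_i$ from each black vertex lacking color $i$. The function $x_3$ shows that $G(H)$ is acyclic. The $i3$-strands give $n$ Menger's paths from $S$ to $R_i$.

\begin{lem}\label{robust}
Let $H$ be an $n$-triangle of height at most $X$ with $w$ white vertices. Any groups $\phi,\psi$ from $S$ to $R_1,R_2$ in $G(H)$ with at least $n-s$ paths each have $m(\phi,\psi)\ge w-2sX$.
\end{lem}

\begin{proof}
Let $\phi_0$ be the group given by the $13$-strands. Take the edges used by $\phi_0$ but not by $\phi$, together with the reversals of those used by $\phi$ but not by $\phi_0$. They form a flow of value at most $s$. This flow keeps $x_1$ unchanged when it enters a white vertex, and lowers $x_1$ when it leaves one. So it has no cycles, and each of its paths visits at most $X$ white vertices.

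Hence $\phi$ misses at most $sX$ edges of color $1$. Similarly $\psi$ misses at most $sX$ edges of color $2$. At each remaining white vertex, the two groups merge on the outgoing edge.
\end{proof}

Now let $H$ be an $n$-triangle of height at most $X$, and $H'$ an $n'$-triangle of height at most $X'$. We form $H*H'$ as follows.
\begin{enumerate}
\item Replace each black vertex $v$ of $H$ by a copy of $H'$, with
$$x_i(v,v')=(2X'+1)x_i(v)+x_i(v').$$
\item Replace each white vertex $v$ by a copy of $H'$ with black and white exchanged, and with
$$x_i(v,v')=(2X'+1)x_i(v)-x_i(v').$$
\item For each edge $bw$ of color $i$ in $H$ and each $v'$ lacking color $i$ in $H'$, join $(b,v')$ to $(w,v')$ by color $i$. Raise $x_i(w,v')$ to $x_i(b,v')$.
\item Add $X'$ to all values.
\end{enumerate}
Along a new edge of color $i$, each $x_j$ with $j\ne i$ increases by at least $(2X'+1)-2X'=1$. Raising values at white vertices preserves the strict inequalities in (\ref{web}). All white vertices have degree $3$. So $H*H'$ is an $nn'$-triangle with $|H||H'|$ vertices and height at most $(2X'+1)(X+1)$.

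\begin{proof}[Proof of Theorem~\ref{lower}]
The last inequality follows from Theorem~\ref{main}. The middle one follows by attaching $l$ new sources to the common source, each by $n$ parallel edges.

For the first, let $k=3^t$ be the largest power of $3$ not exceeding $1/(64\eps)$, and let $q=\lfloor n/k\rfloor$. Then $q\ge n/(2k)\ge32\eps n\ge32$. The product of $t$ copies of $H_0$ is a $k$-triangle with $11^t$ vertices; for $t=0$ take a single black vertex. Relabeling the values of each $x_i$ in order makes its height less than $11^t$.

Take its product with $T_q$, and add $n-kq$ isolated black vertices. The result is an $n$-triangle of height at most $2q\cdot11^t$. It has $(11^tq^2-kq)/2\ge11^tq^2/4$ white vertices. By Lemma~\ref{robust} with $s=\eps n\le q/32$, the number of mergings is at least
$$
\frac{11^tq^2}{8}\ge\frac{k^{\log_311-2}}{32}\,n^2\ge\frac{(192\eps)^{-0.18}}{32}\,n^2\ge\frac{\eps^{-0.18}}{100}\,n^2 .
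$$
Finally, take $\lfloor l/2\rfloor\ge l/3$ copies of this network that share only the source. If $l$ is odd, join the source to one more sink by $n$ parallel edges.
\end{proof}

\subsection{Bounds on encoding complexity}\label{coding}

We use the multicast theorem \cite{acly,jaggi}: if a single-source acyclic network has $k$ edge-disjoint paths to each of its $l$ sinks, then it has a linear code of rate $k$ over every finite field with more than $l$ elements.

\begin{proof}[Proof of Corollary~\ref{codes}]
Let $k=\lceil(1-\eps)n\rceil$, and apply Theorem~\ref{main} to groups of $n$ paths. In the union of the resulting groups, split every node into an edge, and reattach the source and the sinks. The multicast theorem gives a code on this network. It is a code on $G$ in which the symbol on each used edge, other than those leaving the source, depends only on its predecessors in the union. So only the mergings can be encoding edges.

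Conversely, take any scalar code of rate $k$. Form a directed graph whose nodes are the edges of $G$. Give each encoding edge an arc from every edge immediately preceding it. Give each other edge at most one arc, from an edge that determines its symbol. Any set of nodes separating the edges at the source from the edges at $R_i$ determines all $k$ source symbols, so it has at least $k$ elements. By Menger's theorem, there are groups of $k$ paths that merge only at encoding edges.

In the network of Theorem~\ref{lower}, only white vertices can encode, and each has one outgoing edge. So the number of encoding nodes is at least the number of mergings found there.
\end{proof}

\begin{thebibliography}{99}

\bibitem{acly} R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, Network information flow, \emph{IEEE Trans. Inform. Theory} 46 (2000), 1204--1216.

\bibitem{calz} A. P. Calder\'on and A. Zygmund, On the existence of certain singular integrals, \emph{Acta Math.} 88 (1952), 85--139.

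\bibitem{cz} J. Cannons and K. Zeger, Network coding capacity with a constrained number of coding nodes, \emph{IEEE Trans. Inform. Theory} 54 (2008), 1287--1291.

\bibitem{dp} G. De Philippis and A. Pigati, Michael--Simon inequality for anisotropic energies close to the area via multilinear Kakeya-type bounds, arXiv:2601.10647.

\bibitem{fs} C. Fragouli and E. Soljanin, Information flow decomposition for network coding, \emph{IEEE Trans. Inform. Theory} 52 (2006), 829--848.

\bibitem{guo} Q. Guo, M. Luo, L. Li and Y. Yang, A computational perspective on network coding, \emph{Math. Probl. Eng.} (2010), Article 436354.

\bibitem{han} G. Han, Menger's paths with minimum mergings, arXiv:0805.4059.

\bibitem{jaggi} S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain and L. Tolhuizen, Polynomial time algorithms for multicast network code construction, \emph{IEEE Trans. Inform. Theory} 51 (2005), 1973--1982.

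\bibitem{lsb} M. Langberg, A. Sprintson and J. Bruck, The encoding complexity of network coding, \emph{IEEE Trans. Inform. Theory} 52 (2006), 2386--2397.

\bibitem{xsh} L. Xu, W. Shang and G. Han, A graph theoretical approach to network encoding complexity, arXiv:1202.0747. See also: Network encoding complexity: exact values, bounds, and inequalities, \emph{Adv. Math. Commun.} 11 (2017), 567--594.

\end{thebibliography}

\end{document}
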